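# Type Inference for LF with λ-Free Types Is 2-NEXPTIME-Complete, and EXPSPACE-Complete for First-Order Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Type inference for the dependently typed calculus LF is undecidable, but the known argument needs types that compute. We determine its cost when they do not. We consider terms in which only types are missing, each missing type being an unapplied metavariable that occurs once, and we ask for a solution in which no type contains a λ-abstraction. This problem is 2-NEXPTIME-complete. If the solution must be a proof in minimal first-order logic, it is EXPSPACE-complete, and PSPACE-complete when all function symbols are constants. If the principal simple types count towards the size of the input, the three problems are complete for NEXPTIME, PSPACE and NP. For combinators over a λ-free signature, the restriction to λ-free solutions loses nothing, so their unrestricted typability in LF is 2-NEXPTIME-complete. All lower bounds hold over fixed signatures.

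## 1 Introduction

Inference of simple types is first-order unification, and takes polynomial time. Farka, Komendantskaya and Hammond (2018) carry this first-order view over to dependent types. They translate a *refinement problem*, an LF term with metavariables for missing types and terms, into a Horn clause goal. Substitution is an ordinary predicate of their logic program, and the goal contains atoms such as $?_B[N]\equiv\ ?_{B'}$. They show that the goal can be constructed, and leave the task of solving it to resolution.

No procedure solves every refinement problem. Term synthesis includes proof search, and Dowek (1993) showed that even the inference of types is undecidable. His argument substitutes abstractions into unknown types and relies on the resulting β-reductions. However, many dependent types never compute. This is true of the types in the running example of Farka et al., and of the formulae of first-order logic. For such types equality is syntactic, and the part of the logic program that implements reduction is not needed.

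We ask what inference costs when only substitution remains. For terms corresponding to first-order proofs, Schubert (2000) showed that it is decidable. We give exact complexities, for first-order logic and for all types without abstractions.

### The Results by Way of an Example

Take $\mathtt{fromJust}:\mathtt{maybe_A}\ \mathtt{tt}\to\mathtt A$ and the problem $\lambda v{:}?_V.\ \mathtt{fromJust}\,(v\ \mathtt{tt})$. Both $\Pi b{:}\mathtt{bool}.\,\mathtt{maybe_A}\,b$ and $\Pi b{:}\mathtt{bool}.\,\mathtt{maybe_A}\,\mathtt{tt}$ are solutions for $?_V$. Undoing a substitution is thus a choice, made separately at each leaf of a type.

Performing a substitution can double the size of a type. Let $\gamma$ replace $x$ by $f\,x\,x$. The single equation

$$(X\to Z)\gamma=(Z\to Y)$$

says that $Z=X\gamma$ and $Y=Z\gamma$. It performs two steps while mentioning $\gamma$ once. Nesting this device $j$ times performs $2^j$ steps, and turns $P\,x$ into an atom with $2^{2^j}$ occurrences of $x$. We use such atoms as truth tables of exponentially large quantified Boolean formulae. This makes inference for first-order logic EXPSPACE-hard.

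Now let a term occurring in a type have a dependent type itself, as $g:\Pi a{:}o.\,P\,a\to P\,(f\,a\,a)\to o$ does. The *well-formedness* of an inferred type can then force one of its subterms to consist of two copies of another. This links distant entries of a truth table, and raises the complexity to 2-NEXPTIME.

### Contributions

Throughout, the signature is λ-free, and the input is an inference problem in the sense of Definition 1: only types are missing, and each metavariable occurs once, without arguments.

1. We prove that the existence of a solution is complete for the classes in Table 1, under polynomial-time reductions (Theorems 2 and 3).
2. We show that a combinator has a solution in full LF exactly when it has a λ-free one (Theorem 1). Unrestricted inference for combinators is therefore 2-NEXPTIME-complete.
3. We deduce that a polynomial-time kernel that checks the work of an external inference engine needs doubly exponential certificates in the worst case, whatever their format (Corollary 2).

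| Solutions sought | function-free first-order | first-order | λ-free |
|---|---|---|---|
| Ordinary input | PSPACE | EXPSPACE | 2-NEXPTIME |
| Input padded to the size of its principal simple types | NP | PSPACE | NEXPTIME |

*Table 1. The complexity of type inference.*

Section 2 defines the problems. Section 3 reduces them to equations between atoms and proves the upper bounds. Section 4 proves the lower bounds. Sections 5 and 6 discuss related work and conclude.

## 2 λ-Free LF

Like Farka et al., we use LF as presented by Harper and Pfenning (2005). We write names in place of de Bruijn indices, use standard capture-avoiding substitution, and identify expressions up to renaming of bound variables. The rules are syntax-directed, so a well-typed term has exactly one type. Types are compared only in the rule

$$\frac{\Gamma\vdash M:\Pi z{:}A.B\qquad \Gamma\vdash N:A'\qquad A\rightleftharpoons A'}{\Gamma\vdash M\,N:B[N/z]}$$

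and its analogue for type families. On well-formed types, $\rightleftharpoons$ is βη-equality. We use the standard metatheory of LF: validity, substitution, strengthening, normalisation, and subject reduction for β and η (Geuvers 1992; Harper and Pfenning 2005).

An expression is *λ-free* if it contains no abstraction. We also call λ-free terms *applicative*. An *atom* is a type $\alpha\,N_1\cdots N_k$ with $\alpha$ a type constant. Well-formed λ-free types are equal only if they are identical.

**Definition 1 (Inference Problem).** An *inference problem* consists of a non-empty well-formed λ-free signature $\mathcal S$ and a closed term $M$ of the grammar

$$t::=c\mid x\mid t\,t\qquad A::=\alpha\,t\cdots t\mid \Pi x{:}A.A\mid\ ?_A\qquad M::=c\mid x\mid M\,M\mid\lambda x{:}A.M$$

in which no metavariable occurs twice. A *solution* replaces the metavariables by types so that $M$ becomes well-typed. It is *λ-free* if every subterm then has a λ-free type. The term $M$ is a *combinator* if it has the form $\lambda x_1{:}A_1\ldots\lambda x_k{:}A_k.\,t$ with $t$ applicative.

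The term $M$ may contain redexes and may be of any order. We write $n$ for the size of the problem, including the signature.

**Definition 2 (First-Order Solution).** A signature is *first-order* if it has a distinguished constant $o:\mathtt{type}$ such that:

- every other type constant is a *predicate*, of kind $o\to\cdots\to o\to\mathtt{type}$;
- every term constant is either a *function symbol*, of type $o\to\cdots\to o\to o$, or has a formula as its type.

Here *formulae* are generated by $\varphi::=P\,t\cdots t\mid\varphi\to\varphi\mid\Pi x{:}o.\varphi$, with $P$ a predicate. The signature is *function-free* if all function symbols have type $o$. Over a first-order signature, a λ-free solution is *first-order* if every λ-bound variable has type $o$ or a formula, and every abstraction has a formula as its type.

The *erasure* $A^-$ replaces each atom by its head and each product by an arrow. Erasures of formulae are called *simple formulae*.

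## 3 Deciding Inference

We first express typing by constraints. We then solve their erasure by unification and show that only the atoms forced by this erasure matter. These atoms satisfy a system of equations whose solutions have bounded size.

### 3.1 From an Inference Problem to Constraints

Assume that the bound variables of $M$ are distinct. An *expression* of $M$ is an occurrence of a subterm, possibly inside an annotation, or of a prefix $\alpha\,t_1\cdots t_i$ of an atom. Its *classifier* is its type or kind.

**Definition 3 (Constraints).** We introduce an unknown $T_N$ for the classifier of each expression $N$, and an unknown $U_A$ for each occurrence of a type $A$ in $M$. Each application $N$ also receives an unknown $B_N$ and a fresh variable $z_N$. The constraints are:

1. $T_c=G$ if the term or type constant $c$ is declared with classifier $G$;
2. $T_x=U_A$ if $x$ is bound with annotation $A$;
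3. $T_N=\Pi x{:}U_A.T_{N'}$ if $N=\lambda x{:}A.N'$;
4. $T_{N_1}=\Pi z_N{:}T_{N_2}.B_N$ if $N=N_1N_2$, together with $T_N=B_N[N_2/z_N]$ if $N_2$ is applicative, and $T_N=B_N$ otherwise;
5. $U_A=\Pi x{:}U_{A_1}.U_{A_2}$ if $A=\Pi x{:}A_1.A_2$;
6. $U_A=A$ and $T_A=\mathtt{type}$ if $A$ is an atom.

The *scope* of an unknown consists of the variables in scope at its occurrence in $M$. The scope of $B_N$ also contains $z_N$ if $N_2$ is applicative.

These constraints are a flattened form of the goals of Farka et al. To treat λ-free solutions and combinators together, we solve them in *raw classifiers*. These are built by $\Pi$ from $\mathtt{type}$ and from atoms whose arguments are arbitrary untyped λ-terms.

For a context $\Gamma$ of raw types, define $\Gamma\triangleright t:A$ on applicative expressions as follows. Constants and variables have their declared classifiers. From $\Gamma\triangleright t:\Pi z{:}A.B$ and $\Gamma\triangleright t':A$, infer $\Gamma\triangleright t\,t':B[t'/z]$. In a well-formed λ-free context this agrees with LF typing.

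**Definition 4 (Presolution).** A raw classifier is *coherent* in $\Gamma$ if it does not contain $\mathtt{type}$ and each of its λ-free atoms $a$ satisfies $\Gamma,\Gamma_a\triangleright a:\mathtt{type}$. Here $\Gamma_a$ lists the Π-binders in whose scope $a$ lies.

A *presolution* gives each unknown a raw classifier with free variables in its scope, so that the constraints hold and the value of every metavariable is coherent in its context.

**Lemma 1.**

(a) The λ-free solutions correspond to the presolutions with λ-free values.

(b) A combinator that has a solution has a presolution.

*Proof.* (a) Read the values off the typing derivation. The equality premises are identities. If $N_2$ contains an abstraction and $B[N_2/z]$ is λ-free, then $z$ is not free in $B$, as the scope of $B_N$ requires.

Conversely, take a λ-free presolution and traverse $M$ from left to right. By induction, each context and annotation is well-formed and each expression $N$ has classifier $T_N$. For metavariables this follows from coherence. In all other cases the constraints supply the premises of the typing rule.

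(b) For a well-formed expression, let $|\cdot|$ erase the annotations of abstractions and take βη-normal forms. Equal types have the same image. Substituting an applicative term for a variable creates no redex, so $|B[t/z]|=|B|[t/z]$ for applicative $t$. Every argument in a combinator is applicative. Hence applying $|\cdot|$ to the classifiers in the derivation gives values that satisfy the constraints. For the same reason, $\Gamma\vdash t:A$ implies $|\Gamma|\triangleright t:|A|$ for applicative $t$.

For coherence it remains to show that if an atom $a$ is well-formed and $|a|$ is λ-free, then $|a|$ is well-formed. It suffices to show that a well-typed term $N$ with $|N|=h\,t_1\cdots t_k$ applicative is equal to $|N|$ at its type. We may assume that $N$ is β-normal, and use induction on its size. We have

$$N=\lambda y_1{:}A_1\ldots\lambda y_r{:}A_r.\ h\,N_1\cdots N_k\,N'_1\cdots N'_r$$

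with $|N_i|=t_i$ and $|N'_j|=y_j$. By induction and congruence, the body is equal to $|N|\,y_1\cdots y_r$. No $y_j$ occurs in $|N|$, so subject reduction for η gives the claim. ∎

### 3.2 From Constraints to Equations between Atoms

Erasing the constraints gives a first-order unification problem, in which type constants and $\mathtt{type}$ are constants. If it has no unifier, there is no presolution. Otherwise let $\theta$ be a most general unifier, and write $\kappa$ for the type variables in its range. The *principal simple types* $\theta(X)$ can be computed in polynomial time as a directed acyclic graph. Their depth is therefore polynomial in $n$.

The *weight* $m$ of the problem is their total size as trees, so $m\le 2^{n^{O(1)}}$. In the *padded* problem, the input includes $m$ in unary.

Give a variable $x$ with annotation $A$ the simple type $\tau_x=\theta(U_A)$. Give $z_N$ the simple type $\theta(T_{N_2})$, and give constants their erased classifiers. Treat each $\kappa$ as a base type. Every applicative expression $N$ of $M$ then has the simple classifier $\theta(T_N)$.

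A *position* in a simple type is a word over $\mathsf d$ (domain) and $\mathsf c$ (codomain). A *site* is a pair $u=(X,\pi)$ such that $\theta(X)$ has a type constant at $\pi$. Any presolution has an atom $a_u$ there.

We name the binders above this atom by their distance from it. If $\pi=\pi'\mathsf c\pi''$, the variable bound at $\pi'$ is called $y_{|\pi''|}$. Its simple type is the subtree of $\theta(X)$ at $\pi'\mathsf d$. Let $V_u$ consist of these variables and the scope of $X$.

**Definition 5 (The System $\mathcal E$).** The system $\mathcal E$ has an unknown $a_u$ for each site $u$, whose free variables must lie in $V_u$. For all sites concerned, it has the following equations.

| Constraint | Equations |
|---|---|
| $X=G$, with $G$ given | $a_{X,\pi}=$ the atom of $G$ at $\pi$ |
| $X=Y$ | $a_{X,\pi}=a_{Y,\pi}$ |
| $X=Y[t/z]$ | $a_{X,\pi}=a_{Y,\pi}[t/z]$ |
| $X=\Pi x{:}Y.Z$ | $a_{X,\mathsf d\pi}=a_{Y,\pi}$ and $a_{X,\mathsf c\pi}=a_{Z,\pi}[y_j/x]$, where $j$ is the length of $\pi$ |

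Equations in the first row are *anchors*. The others are *links*. Each link has the form $a_u=a_v[t/z]$, possibly with a trivial substitution. In it, $t$ is applicative and has the same simple type as $z$, and variables common to $V_u$ and $V_v$ have the same simple type at both sites. The size of $\mathcal E$ is polynomial in $n+m$.

**Example 1.** With $p:\Pi a{:}o.P\,a$, consider

$$\lambda x{:}o.\lambda v{:}?_V.\lambda e{:}?_E.\lambda k{:}?_K.\ k\,(e\,(v\,x))\,(e\,(p\,x)).$$

The principal simple types of $v$, $e$ and $k$ are $o\to P$, $P\to\kappa$ and $\kappa\to\kappa\to\kappa'$. For the codomain site $u$ of $v$, the system implies $a_u[x/y_0]=P\,x$. So $a_u$ is $P\,y_0$ or $P\,x$. There is no site in the type of $k$.

**Lemma 2 (Anchoring).** In every solution of $\mathcal E$ by untyped terms, each $a_u$ is a λ-free atom headed by the constant at $u$, and has the simple classifier $\mathtt{type}$. As a binary tree of applications, it has at most $n^m$ leaves and height at most $nm$.

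*Proof.* Consider the undirected graph of sites and links. Suppose that a connected component has no anchor. Replace the constant at each of its sites by one fresh type variable. The result is still a unifier, because the links record all identifications that the constraints make between sites. It is not an instance of $\theta$, which is a contradiction. Thus every site is fewer than $m$ links away from an anchor.

The atom of an anchor has at most $n$ leaves and height at most $n$. It is simply typed, either because the signature is well-formed or because of the constraint $T_A=\mathtt{type}$.

Now take a link $a_u=a_v[t/z]$. As $t$ is an applicative term, $a_u$ is a λ-free atom with head $\alpha$ if and only if $a_v$ is. An applicative term has at most one simple type, and $t$ has that of $z$. By induction on $a_v$, it follows that $a_v$ and $a_v[t/z]$ have the same simple classifier or both have none. Finally, crossing the link in either direction multiplies the number of leaves by at most $n$ and adds at most $n$ to the height. ∎

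Let $a$ solve $\mathcal E$, and let $\omega$ choose a closed well-formed λ-free type $\omega_\kappa$ for each $\kappa$. Define the assignment $\langle a,\omega\rangle$ as follows. In $\theta(X)$, turn arrows into products, put $a_u$ at each site $u$, and put $\omega_\kappa$ at each leaf $\kappa$. This assignment is λ-free and satisfies the scope conditions and the constraints. At sites this is what $\mathcal E$ says, and at leaves $\kappa$ it holds because $\omega_\kappa$ is closed. Only coherence can fail.

**Lemma 3 (Pruning).** Given a presolution, its atoms at the sites form a solution $a$ of $\mathcal E$, and $\langle a,\omega\rangle$ is a presolution for every $\omega$.

*Proof.* The first claim is immediate. The erasure of the presolution is a unifier, so it equals $\eta\theta$ for some $\eta$. For a raw classifier $A$ with $A^-=\eta(\tau)$, define $A{\downarrow}\tau$ by

$$A{\downarrow}\kappa=\omega_\kappa,\qquad(\Pi z{:}A.B){\downarrow}(\tau\to\tau')=\Pi z{:}A{\downarrow}\tau.\ B{\downarrow}\tau',$$

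and $A{\downarrow}\tau=A$ if $\tau$ is a constant. This operation commutes with substitution. If $X$ has value $A$ in the presolution, it has value $A{\downarrow}\theta(X)$ in $\langle a,\omega\rangle$.

Fix a site $u$ of a metavariable. Let $\Gamma$ give the variables of $V_u$ their types in the presolution, and let $\Gamma{\downarrow}$ prune each of these by its simple type. We claim that if an applicative $t$ has simple classifier $\tau$ and $\Gamma\triangleright t:A$, then

$$A^-=\eta(\tau)\quad\text{and}\quad\Gamma{\downarrow}\triangleright t:A{\downarrow}\tau .$$

For a variable this holds by definition. For a constant, $\tau=A^-$ and $A{\downarrow}\tau=A$. For an application $t\,t'$, let the simple classifiers of $t$ and $t'$ be $\tau'\to\tau$ and $\tau'$, and let their raw classifiers be $\Pi z{:}A'.B$ and $A'$. By induction, their classifiers in $\Gamma{\downarrow}$ are $\Pi z{:}A'{\downarrow}\tau'.\,B{\downarrow}\tau$ and $A'{\downarrow}\tau'$. So $t\,t'$ has classifier $(B{\downarrow}\tau)[t'/z]=(B[t'/z]){\downarrow}\tau$. This proves the claim.

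By Lemma 2, $a_u$ is λ-free and simply typed. Coherence of the presolution gives $\Gamma\triangleright a_u:\mathtt{type}$, and the claim gives $\Gamma{\downarrow}\triangleright a_u:\mathtt{type}$. All other atoms in the new value of the metavariable lie inside the closed well-formed types $\omega_\kappa$. ∎

A choice of $\omega$ always exists, since the first declaration of a well-formed signature has the form $\alpha:\mathtt{type}$.

**Theorem 1 (Combinators).** An inference problem whose term is a combinator has a solution if and only if it has a λ-free solution.

*Proof.* Apply Lemma 1(b), then Lemma 3, then Lemma 1(a). ∎

### 3.3 Decision Procedures

In first-order logic, coherence comes for free. Fix a closed formula $\varphi_0$, if the signature has a predicate. Call $\omega$ *admissible* if each $\omega_\kappa$ is $o$ or $\varphi_0$ and, after each $\kappa$ is replaced by $\omega_\kappa^-$:

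- $\theta(U_A)$ is $o$ or a simple formula, for the annotation $A$ of every abstraction;
- $\theta(T_N)$ is a simple formula, for every abstraction $N$.

The existence of an admissible $\omega$ can be decided in NP, by guessing it and inspecting the graph of $\theta$.

**Lemma 4.** Over a first-order signature, a first-order solution exists if and only if $\theta$ exists, some $\omega$ is admissible, and $\mathcal E$ is solvable. If the signature is function-free and some $\omega$ is admissible, every atom in a solution of $\mathcal E$ has at most $n$ leaves.

*Proof.* A first-order solution has erasure $\eta\theta$ for some $\eta$, and solves $\mathcal E$. Put $\omega_\kappa=\varphi_0$ if $\eta(\kappa)$ is a simple formula, and $\omega_\kappa=o$ otherwise. Every subtree of a simple formula is $o$ or a simple formula, so $\omega$ is admissible.

Conversely, let $\omega$ be admissible and let $a$ solve $\mathcal E$. By induction on $M$, each $\theta(X)$ instantiated by $\omega$ is a simple formula, or has the form $o\to\cdots\to o\to o$ or $o\to\cdots\to o\to\mathtt{type}$. Every domain in such a type is $o$ or a simple formula. Hence every variable in any $V_u$ has, after instantiation, type $o$ or a simple formula.

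A simple formula does not end in $o$. So an applicative term of simple type $o$ is built from fully applied function symbols and variables of type $o$. By Lemma 2, each $a_u$ is $o$ or a predicate applied to the right number of such terms. It is therefore well-formed, and mentions no variable whose type is a formula. Thus $\langle a,\omega\rangle$ is a λ-free presolution in which products over formulae are non-dependent. The corresponding solution is first-order.

In the function-free case, the arguments of $a_u$ are single symbols. ∎

**Theorem 2 (Upper Bounds).** Each problem in Table 1 belongs to the class shown.

*Proof.* We first compute $\theta$, and reject if it does not exist.

*λ-free solutions.* Fix $\omega$. By Lemmas 1–3, it suffices to guess atoms with at most $n^m$ leaves, check $\mathcal E$, and check that $\langle a,\omega\rangle$ is coherent. Each classifier met while checking an atom is part of a declared classifier with subterms of that atom substituted into it. So the check takes time polynomial in $n^m$. This is exponential in $n+m$ and doubly exponential in $n$.

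*First-order solutions.* By Lemma 4, it suffices to solve $\mathcal E$ in space polynomial in $n+m$. We decide recursively whether a system of equations $a_u=t$ and $a_u=a_v[t/z]$, with scope conditions, has an applicative solution of height at most $h$. We start with $h=nm$.

Try all ways of declaring each unknown to be a specific constant, a specific variable in its scope, or, if $h>0$, an application. Substitute the chosen leaves. Each equation then falls into one of three cases.

- It has no unknown, and is checked directly.
- It equates an application with a leaf, and fails.
- It equates two applications, and splits into an equation between the left subterms and one between the right subterms.

The left and right equations form two systems of the same form. They share no unknown, and neither is larger than the original. Solve them one after the other with bound $h-1$. The recursion has depth at most $nm$, and each level uses polynomial space.

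*Function-free first-order solutions.* By Lemma 4, atoms have at most $n$ leaves. For padded input we guess all of them, which gives NP.

For ordinary input, let the *bag* of $\pi$ be the set of sites $(X,\pi)$. It has polynomially many members, which can be read off the graph of $\theta$ together with their scopes. Arrange the bags in a tree, with $\mathsf d\pi$ and $\mathsf c\pi$ as the children of $\pi$. This tree has polynomial depth. Each equation concerns one bag, or a bag and its parent. A depth-first search that stores the atoms in the bags of one branch therefore decides $\mathcal E$ in polynomial space. ∎

## 4 Computing by Inference

We use three signatures, each extending the previous one:

$$\begin{aligned}
\mathcal S_0&:\quad o:\mathtt{type},\quad P:o\to\mathtt{type},\quad p:\Pi a{:}o.P\,a\\
\mathcal S_1&:\quad \mathcal S_0,\quad f:o\to o\to o\\
\mathcal S_2&:\quad \mathcal S_1,\quad g:\Pi a{:}o.\,P\,a\to P\,(f\,a\,a)\to o,\quad q:\Pi a{:}o.\,\Omega(a),
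\end{aligned}$$

where

$$\Omega(t)=\Pi y{:}P\,t.\ \Pi y'{:}P\,(f\,t\,t).\ P\,(g\,t\,y\,y').$$

The signature $\mathcal S_1$ is first-order, and $\mathcal S_0$ is also function-free.

### 4.1 From a Specification to a Combinator

Fix variables $\bar x=x_0,x_1,x_2,x_3$ of type $o$. A *leaf substitution* maps each of them to a term of type $o$ built from $\bar x$ and, if it is available, $f$.

For a well-formed λ-free context $\Delta$ not containing $\bar x$, let $\mathcal T_\Delta$ be the set of λ-free types that are well-formed in $\Delta,\bar x{:}o$. Let $\top=\Pi a{:}o.P\,a$. Let $\mathcal F$ be the set of formulae built by $\to$ from $\top$ and from atoms $P\,t$, with $t$ built from $\bar x$ and $f$. We call $\mathcal F$ and the sets $\mathcal T_\Delta$ *domains*. They are closed under $\to$ and leaf substitutions.

**Definition 6 (Specification).** A *specification* is a finite set of conditions on unknown types, of the following forms:

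1. $X\sigma=Y\sigma'$, for leaf substitutions $\sigma,\sigma'$;
2. $X=Y\to Z$;
3. $X=P\,x_0$;
4. $X=\Omega(x_0)$;
5. $X=\Pi y{:}Y.\Pi y'{:}Z.C$ for some $C$.

Forms 4 and 5 are used only over $\mathcal S_2$. A specification is *plain* if it uses only form 1.

**Lemma 5 (Compilation).** From a specification $E$ one can compute in polynomial time a combinator $M_E$, with a metavariable as every annotation, such that:

(a) if $M_E$ has a λ-free solution, then $E$ is satisfiable in some $\mathcal T_\Delta$;

(b) if $E$ is satisfiable in $\mathcal T_\emptyset$, then $M_E$ has a λ-free solution;

(c) over $\mathcal S_0$ or $\mathcal S_1$, if $E$ is satisfiable in $\mathcal F$, then $M_E$ has a first-order solution.

*Proof.* For each unknown $X$ take variables $v_X$ and $\hat v_X$. Write $v_X\sigma$ for $v_X\,(x_0\sigma)\cdots(x_3\sigma)$. List the following pairs of terms:

- $(v_X\,\bar x,\ \hat v_X)$ for every unknown;
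- $(v_X\sigma,\ v_Y\sigma')$ for each condition of form 1;
- $(v_X\,\bar x\,\hat v_Y,\ \hat v_Z)$ for each condition of form 2;
- $(\hat v_X,\ p\,x_0)$ for form 3, and $(\hat v_X,\ q\,x_0)$ for form 4.

Give each pair $(t,t')$ its own variable $e$. Let $t_1,\ldots,t_r$ list the terms $e\,t$ and $e\,t'$ for all pairs, the four terms $p\,x_i$, and the term $v_X\,\bar x\,\hat v_Y\,\hat v_Z$ for each condition of form 5. With annotations omitted, put

$$M_E=\lambda\bar v.\ \lambda\bar x.\ \lambda\bar{\hat v}.\ \lambda\bar e.\ \lambda k.\ k\,t_1\cdots t_r .$$

(a) The terms $p\,x_i$ force $x_i:o$. Let $\Delta$ declare the variables $v_X$. Substitution does not change the erasure of a type, and the type of $v_X$ cannot mention $\bar x$ freely. Since $v_X\,\bar x$ is well-typed, $v_X$ therefore has a type $\Pi\bar x{:}o.A_X$ with $A_X\in\mathcal T_\Delta$. Then $v_X\sigma$ has type $A_X\sigma$.

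The two terms of a pair have the same type, namely the domain of $e$. So $\hat v_X:A_X$, and the conditions of forms 1, 3 and 4 hold.

For form 2, we have $A_X=\Pi y{:}A_Y.B$ with $B[\hat v_Y/y]=A_Z$. The variable $\hat v_Y$ does not occur in $A_Z$. Hence $y$ is not free in $B$, and $B=A_Z$. The same argument, applied to the second binder, establishes form 5.

(b, c) Given values $A_X$, declare $v_X:\Pi\bar x{:}o.A_X$, $x_i:o$ and $\hat v_X:A_X$. Declare $e:A\to P\,x_0$, where $A$ is the common type of the pair of $e$. Declare $k:A_1\to\cdots\to A_r\to P\,x_0$, where $A_i$ is the type of $t_i$. This is a λ-free solution. In case (c), all these types other than $o$ are formulae. ∎

A specification with distinguished unknowns defines a relation in each domain, the other unknowns being existentially quantified. Two specifications are *equivalent* if they define the same relation in every domain.

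**Lemma 6 (Iteration).** Let $E(\bar X,\bar Y)$ be equivalent to a plain specification, where $\bar X$ and $\bar Y$ have the same length, and let $K\ge1$. A specification of the $K$-fold composition of $E$ can be computed in time polynomial in the size of $E$ and $\log K$. It is again equivalent to a plain specification.

*Proof.* We first show that a relation $R$ defined by a plain specification satisfies

$$R(A_1\to B_1,\ldots,A_k\to B_k)\iff R(A_1,\ldots,A_k)\text{ and }R(B_1,\ldots,B_k).\tag{$*$}$$

For the implication from right to left, join the two satisfying assignments by $\to$, unknown by unknown.

For the converse, define $\mathrm{dom}(C)=A$ and $\mathrm{cod}(C)=B$ if $C$ is a non-dependent product $A\to B$. Let both be $\top$ otherwise. These maps preserve each domain. They commute with leaf substitutions, because $\top$ is closed and $C\sigma$ is a non-dependent product exactly when $C$ is. So they send satisfying assignments to satisfying assignments. This proves $(*)$.

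The $j$-fold composition $E^j$ is equivalent to $j$ chained copies of a plain specification, so it satisfies $(*)$. Therefore

$$E^{2j}(\bar X,\bar Y)\iff\exists\bar Z.\ E^j(\bar X\to\bar Z,\ \bar Z\to\bar Y),$$

with arrows taken componentwise. The right side needs just one copy of the specification of $E^j$, and two conditions of form 2 per component. Likewise $E^{j+1}$ needs one copy of $E^j$ and one of $E$. Follow the binary expansion of $K$. ∎

**Example 2.** Let $\gamma$ map $x_0$ to $f\,x_0\,x_0$ and fix the other variables. Specify $X=P\,x_0$, and obtain $Y$ from $X$ by $2^j$ applications of $\gamma$. The resulting combinator has size polynomial in $j$ and has a first-order solution. In every λ-free solution, the annotation of $\hat v_Y$ contains $2^{2^j}$ occurrences of $x_0$.

### 4.2 From a Program to a Specification

A *table of depth $d$* is a function $F:\{0,1\}^d\to\{0,1\}$. For $d=0$ its code $\ulcorner F\urcorner$ is $x_0$ or $x_1$, according to its value. For $d>0$ its code is $f\,\ulcorner F(0\,\cdot)\urcorner\,\ulcorner F(1\,\cdot)\urcorner$. We represent $F$ by the type $P\,\ulcorner F\urcorner$.

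**Definition 7 (Table Program).** A *table program* has registers holding tables. Registers that are not inputs start with the table $0$ of depth $0$. The instructions are:

- $H:=F\circ G$, for any binary Boolean operation $\circ$, applied pointwise;
- $H:=\mathrm{merge}(F,G)$, where $H(s0)=F(s)$ and $H(s1)=G(s)$;
- $(F,G):=\mathrm{split}(H)$, the inverse of merge.

Instructions are combined by sequencing and by loops "repeat $K$ times". Here $K\ge1$ is written in binary, and loops are nested at most two deep. A run is *legal* if binary operations receive tables of equal depth and split receives a table of positive depth.

The first instruction includes copying, negation and constants, so programs can evaluate Boolean circuits pointwise.

**Lemma 7.** From a table program one can compute in polynomial time a specification relating initial and final register contents, with the following property. In every domain, if the initial contents are tables on which the run is legal, the specification holds exactly for the final contents of that run.

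There is also a plain such specification, of size polynomial in the size of the program with its loops unrolled. Neither uses $f$ if merge and split do not occur.

*Proof.* For $i,j\in\{0,1\}$, let $\sigma_\circ$ map $x_{2i+j}$ to $x_{i\circ j}$, and let $\mu$ map $x_{2i+j}$ to $f\,x_i\,x_j$. Let $\sigma_1$ and $\sigma_2$ be $\sigma_\circ$ for the two projections. With a fresh unknown $Z$, specify $H:=F\circ G$ by

$$Z\sigma_1=F,\qquad Z\sigma_2=G,\qquad Z\sigma_\circ=H.$$

Specify both merge and split by the same conditions with $\mu$ in place of $\sigma_\circ$. Use identity substitutions for unchanged registers.

Suppose that $F$ and $G$ are tables of equal depth. The substitution $\sigma_1$ only renames $\bar x$. So the first condition makes $Z$ a copy of $F$ whose leaves are among $\bar x$. The first two conditions together force the leaf at $s$ to be $x_{2F(s)+G(s)}$. The third then gives the intended $H$.

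Suppose instead that $H$ is a table of positive depth and $Z\mu=H$. Then $Z=P\,t$ with $t\mu=\ulcorner H\urcorner$. No term is mapped by $\mu$ to $x_0$ or $x_1$. So at depth one, $t$ is the unique variable $x_{2i+j}$ with the right image. At greater depth, $t=f\,t'\,t''$, and induction applies to both halves. Hence $Z$ is unique, and it yields the intended $F$ and $G$.

Sequencing is composition. For loops, either unroll them or use Lemma 6. Since the nesting depth is bounded, the latter takes polynomial time. ∎

Initial contents are set by conditions of form 3. We can also require a table $F$ to be identically $0$. The condition for this is $F\sigma=F$, where $\sigma$ maps every $x_i$ to $x_0$.

**Lemma 8 (Tabulation).** Fix a set $L\in\mathrm{PSPACE}$ of pairs of binary words. From $w$ and a positive $K\ge|w|$ written in binary, one can compute in polynomial time a table program without inputs. Its run is legal, has length polynomial in $K$, and produces the table of depth $K$ that is $1$ at $s$ exactly when $(w,s)\in L$.

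*Proof.* PSPACE is alternating polynomial time (Chandra, Kozen and Stockmeyer 1981). Apply the Cook–Levin tableau construction to the deterministic test that follows the alternating choices. Quantify the tableau variables existentially, and insert dummy variables to obtain strict alternation. For $s=s_0\cdots s_{K-1}$, this gives

$$(w,s)\in L\iff\forall s_K\,\exists s_{K+1}\cdots\forall s_{N-2}\,\exists s_{N-1}.\ \bigwedge_{j<r}C_j,$$

where $N$ and $r$ are polynomial in $K$ and each $C_j$ has three literals. The tableau has the same clauses at every cell, apart from its boundary, where $w$ is looked up. So the map $j\mapsto C_j$ is computed by a circuit that can be constructed in time polynomial in $|w|+\log K$.

We first compute the table of one literal. Suppose that registers $\bar I$ of depth $0$ hold the $\nu$ binary digits of its index $i$, where $2^\nu\ge N$. Suppose that $R$, also of depth $0$, is $1$ if the literal is negative and $0$ otherwise. Repeat the following $N$ times:

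$$D:=[\bar I=0];\quad R:=\mathrm{merge}(R,R\oplus D);\quad \bar I:=\bar I-1\bmod 2^\nu;\quad \bar I:=\mathrm{merge}(\bar I,\bar I).$$

The test and the decrement are pointwise circuits. At the start of round $j$, counting from $0$, the registers $R$ and $\bar I$ have depth $j$. The tables $\bar I$ are constant and represent $i-j$ modulo $2^\nu$. So $D$ is $1$ in round $i$ and $0$ in all other rounds. At the end, $R$ is the table of the literal on $\{0,1\}^N$.

The main program starts by building an accumulator, the constant table $1$ of depth $N$, with a loop of merges. It then repeats the following $r$ times, keeping a binary counter $j$ in registers of depth $0$:

1. evaluate the circuit on $j$;
2. compute the tables of the three literals;
3. conjoin their disjunction to the accumulator;
4. increment $j$.

Finally it repeats the following $(N-K)/2$ times: split the accumulator and take the disjunction of the halves, then split again and take the conjunction. This eliminates the quantifiers from the inside out. ∎

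### 4.3 Hardness

Programs are deterministic, and merge adds a bit at the *end* of an address. The signature $\mathcal S_2$ lets us guess a table and also add a bit at the *beginning* of its addresses. Let $\varepsilon$ map $x_1$ to $x_0$ and fix the other variables.

**Lemma 9 (Guessing).** Over $\mathcal S_2$, a specification computable in time polynomial in $\log K$ defines, in every $\mathcal T_\Delta$, the relation

$$\bigl\{\,\bigl(P\,\ulcorner F\urcorner,\ P\,(f\,\ulcorner F\urcorner\,\ulcorner F\urcorner)\bigr)\ \bigm|\ F\text{ is a table of depth }K\,\bigr\}.$$

*Proof.* Specify $W_0=\Omega(x_0)$. Use Lemma 6 to obtain $W_K$ from $W_0$ by $K$ applications of $\gamma$. Then $W_K=\Omega(t_0)$, where $t_0$ is the code of the zero table of depth $K$. Add the conditions

$$W\varepsilon=W_K,\qquad W=\Pi y{:}Y.\Pi y'{:}Z.C\ \text{ for some }C,$$

and distinguish $Y$ and $Z$.

The first condition says that $W$ arises from $W_K$ by changing some occurrences of $x_0$ into $x_1$. Thus

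$$W=\Pi y{:}P\,t_1.\ \Pi y'{:}P\,t_2.\ P\,(g\,\ulcorner F\urcorner\,y\,y')$$

for some table $F$ of depth $K$. By the type of $g$, this is well-formed exactly when $t_1=\ulcorner F\urcorner$ and $t_2=f\,\ulcorner F\urcorner\,\ulcorner F\urcorner$. Conversely, $W=\Omega(\ulcorner F\urcorner)$ satisfies the conditions for every $F$. ∎

**Theorem 3 (Lower Bounds).** Each problem in Table 1 is hard for the class shown. This holds for combinators with all annotations omitted, over $\mathcal S_0$, $\mathcal S_1$ and $\mathcal S_2$ for the three columns respectively.

*Proof.* In each case we build a specification that is satisfiable for positive instances, and is unsatisfiable in every domain for negative instances. For positive instances the domain is $\mathcal F$ in the first two columns and $\mathcal T_\emptyset$ in the third. Lemma 5 then gives the reduction.

For the padded problems, all loop bounds will be polynomial, and we unroll the loops instead of using Lemma 6. The erased conditions are then satisfied by giving each unknown the simple type $P$, or $P\to P\to P$ for the unknowns $W$ and $W_i$ of Lemma 9. The declarations in the proof of Lemma 5(b) give a simple typing of $M_E$ of polynomial total size. The principal one is no larger, so the weight is polynomial and the reduction can write the padding.

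*First column.* Tables of depth $0$ are bits. Given a deterministic polynomial-space machine and an input, repeat the circuit for its transition function exponentially many times, with halting configurations left fixed. Require the bit that signals rejection to be $0$. This gives PSPACE-hardness.

For NP-hardness, note that $X\varepsilon=P\,x_0$ holds exactly when $X$ is a bit. Guess an assignment in this way, evaluate the negation of a given Boolean formula, and require the result to be $0$.

*Second column.* Put $b=2^{|w|^c}$ for the ordinary problem and $b=|w|^c$ for the padded one, where $c\ge1$ is a constant and $w$ is non-empty. Let $L_0$ be decidable in space $O(b)$. The set

$$L=\{(w,s)\mid |s|\ge b\text{ and }w\notin L_0\}$$

is in PSPACE. Tabulate it with $K=b$, and require the table to be identically $0$. The specification is satisfiable exactly when $w\in L_0$.

*Third column.* With $b$ as before and $c$ large enough, any language $L_0$ in 2-NEXPTIME, respectively NEXPTIME, reduces to tiling a $2^b\times2^b$ grid with a fixed set of tiles and an initial condition given by $w$ (Börger, Grädel and Gurevich 1997, Section 6.1). We use this in the following form.

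There are a fixed finite set $D$ and relations $R_w(\xi,\zeta)\subseteq D^2$, for cells $\xi,\zeta\in\{0,1\}^{2b}$. These relations are computable in polynomial time from $w,\xi,\zeta$. Moreover, $w\in L_0$ exactly when some map $T$ from cells to $D$ satisfies

$$(T(\xi),T(\zeta))\in R_w(\xi,\zeta)\quad\text{for all }\xi,\zeta.\tag{1}$$

The relations express horizontal and vertical compatibility and, for $\xi=\zeta$, the initial condition. We may assume that $R_w(\xi,\xi)$ is contained in the identity. We may also assume that $D=\{0,1\}^k$, using $R_w(\xi,\xi)$ to exclude unused codes.

Encode a cell by the word

$$\mathrm{code}(\xi)=110\,\xi_1\,0\,\xi_2\,0\cdots\xi_{2b}\,0$$

of length $\ell=4b+3$. A code contains $11$ only at its start and ends in $0$, so two occurrences of codes cannot overlap. Put $K=2\ell-1$. A word of length $K$ is a *window of $\xi$* if it contains $\mathrm{code}(\xi)$. Each word is a window of at most one cell.

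We claim that (1) is solvable exactly when some $H:\{0,1\}^K\to D$ has the following property.

> (2) Whenever a word of length $K+1$ has a window $s$ of $\xi$ as its prefix and a window $s'$ of $\zeta$ as its suffix, $(H(s),H(s'))\in R_w(\xi,\zeta)$.

Given $T$, put $H(s)=T(\xi)$ on the windows of $\xi$, and choose $H$ arbitrarily elsewhere. Then (2) holds.

Conversely, assume (2). Then $H$ agrees on any two windows of $\xi$ that differ by a one-letter shift. Any window of $\xi$ can be shifted left, appending zeros, until the code is at its start. It can then be shifted right, prepending zeros, until it is $0^{\ell-1}\mathrm{code}(\xi)$. All intermediate words are windows of $\xi$. So $H$ has a single value $T(\xi)$ on the windows of $\xi$. Applying (2) to the word $\mathrm{code}(\xi)\,\mathrm{code}(\zeta)$, of length $K+1$, gives (1). This proves the claim.

It remains to specify (2). Guess the $k$ components $H_i$ of $H$ by Lemma 9. The lemma also supplies the table of depth $K+1$ with code $f\,\ulcorner H_i\urcorner\,\ulcorner H_i\urcorner$. This table reads $H_i$ at the *suffix* of its argument. The table $\mathrm{merge}(H_i,H_i)$ reads $H_i$ at the *prefix*.

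For each $(d,d')\in D^2$, use Lemma 8 to tabulate the words of length $K+1$ whose prefix and suffix are windows of cells $\xi$ and $\zeta$ with $(d,d')\notin R_w(\xi,\zeta)$. This property is decidable in polynomial time from $w$ and the word. A pointwise circuit now computes the table of words at which (2) fails. Require it to be identically $0$. ∎

The proofs remain valid if the signature has further λ-free declarations. Moreover, $p,f,g,q$ may be λ-bound variables with explicit annotations. We can therefore take $o=\mathtt{bool}$ and $P=\mathtt{maybe_A}$ in the example signature of Farka et al., which is first-order and function-free. Together with Theorems 1 and 2, this gives the following.

**Corollary 1.** Over $\mathcal S_2$, and also over the example signature of Farka et al., it is 2-NEXPTIME-complete to decide whether an inference problem whose term is a combinator has any solution in LF. Over the latter signature, the existence of a first-order solution to an inference problem is PSPACE-complete.

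Farka et al. propose that an untrusted engine perform the search and that a small kernel check its result. The next corollary limits what any encoding of such results can save.

**Corollary 2 (Certificates).** Let $V$ be a polynomial-time algorithm such that a combinator over $\mathcal S_2$ has a solution exactly when $V$ accepts it together with some certificate. There is $\delta>0$ such that, for infinitely many solvable combinators, every accepted certificate is longer than $2^{2^{n^\delta}}$, where $n$ is the size of the combinator.

*Proof.* By the nondeterministic time hierarchy (Seiferas, Fischer and Meyer 1978), some language $L_0$ in 2-NEXPTIME is not in $\mathrm{NTIME}(2^{2^j})$, where $j$ is the input length. Reduce $L_0$ to combinators of size at most $j^c$, and put $\delta=1/(2c)$. If the claim failed, guessing a certificate would decide $L_0$, apart from finitely many combinators, in time polynomial in $2^{2^{\sqrt j}}$. This is a contradiction. ∎

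## 5 Related and Future Work

Our problem and the shape of our constraints come from Farka et al. (2018). Their decidability theorem concerns the construction of a goal, whereas ours concern the existence of a solution. Our bounds are stated for the typing rules, so they do not depend on a resolution strategy. Pientka (2013) describes practical reconstruction for LF, including implicit arguments, which we do not treat.

The closest results are those of Dowek (1993) and Schubert (2000). Dowek's undecidable instances have a λ-free context, and differ from combinators only in having abstractions such as $\lambda y.y$ as arguments. Theorem 1 shows that such arguments are essential. Dowek also remarks that the second-order analogue of his equations is decidable, because matching has finitely many solutions. Lemma 2 is a quantitative development of that observation. The device of equating two types by applying one variable to two terms is also his.

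Schubert proves decidability for terms that correspond to first-order proofs. We have defined that fragment independently and use none of his results. We know of no earlier completeness result for it. Nor do we know of a decision procedure for all λ-free types, which include the dependently sorted terms of Cartmell (1986) and Rabe (2006).

Several of our techniques have precedents. Krajíček and Pudlák (1988) use unification to bound the formulae in a proof with a given skeleton, as we do in Lemma 3. Lemma 6 is a relative of the abbreviation trick of Stockmeyer and Meyer (1973), with arrow types doing the work of a universal quantifier. Lower bounds for ML obtain iteration from let-polymorphism (Kanellakis, Mairson and Mitchell 1991), which LF does not have. Computing with whole truth tables follows Pratt and Stockmeyer (1976). Our windows embed a constraint problem in a de Bruijn graph, an idea familiar from Polishchuk and Spielman (1994).

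We have not classified problems with repeated or applied type-level metavariables. It would also be useful to know the complexity of inference when types may contain abstractions, as in higher-order abstract syntax, but substitution never creates a redex.

## 6 Conclusion

When only annotations are missing and types contain no abstractions, inference for LF is decidable, but doubly exponential nondeterministic time is needed in the worst case. The proofs identify three sources of difficulty. Arrow types let a short term impose exponentially many equations. A binary function symbol lets those equations manipulate truth tables. Dependently typed terms inside types let well-formedness connect distant entries of a table. These features lead, in turn, to completeness for PSPACE, EXPSPACE and 2-NEXPTIME, and none of them requires β-reduction in types.
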